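# Stable Matched Detection of Smoothed Kronecker-Structured Subspaces from One More Entry than the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uniformly random entries are needed to decide whether a tensor of fixed order lies in a given Kronecker-structured (KS) subspace of dimension $N$. The factors are Gaussian, or bounded matrices with an inverse-polynomial Gaussian perturbation. We assume that each factor has at least a large constant times $\log N$ columns, that its aspect ratio is bounded away from one, and that the size of the tensor is polynomial in $N$. We prove that, with any prescribed probability below one, exactly $N$ entries determine all signals in the subspace with polynomial condition number, and therefore leave no residual. One more entry gives stable detection. For Gaussian factors and any signal whose component outside the subspace has coherence $o(N)$, the $N+1$ entries retain an inverse-polynomial fraction of the residual energy. The main tool converts linear independence, with a constant fraction of columns to spare, into a singular value bound for an arbitrary sampling pattern.

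## I. Introduction

Matched subspace detection asks whether an observed signal belongs to a known subspace [1]. For images, video and multichannel recordings, a natural model is a Kronecker product of one subspace per mode, and often only some entries of the signal are available. The detector fits the observed entries by least squares and compares the residual energy with a threshold. Noise can be tolerated only if sampling preserves enough of this energy.

For a general subspace of dimension $N$ and coherence $\mu$, Balzano, Recht and Nowak [2] bound the residual energy using on the order of $\mu N\log N$ entries. Jindal and Nokleby [3] introduced the KS version of the problem and suggested that detection is reliable once the observations outnumber the dimension. Their theorems concern matrices observed on an intersection or a union of whole rows and columns, with logarithmic oversampling in each mode. They do not cover scattered entries at the dimension itself.

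Two other lines of work come close. The first concerns rank. Generic rank in the matrix case is dual to bipartite rigidity [4], and tensor products of suitable codes achieve capacity on the erasure channel [5]. The latter result has an overhead proportional to the block length, with an arbitrarily small constant. Rank statements also give little protection against noise: applying polynomial anti-concentration to a nonzero $N\times N$ determinant bounds the least singular value only by $e^{-O(N\log N)}$.

The second line is the smoothed analysis of rank-one tensors. It gives polynomial bounds for tensors built from independent vectors [6], [7]. Shared vectors are allowed in [8], [9], under overlap conditions or with a constant-factor loss in the number of tensors. Our matrix is square and its rows share their vectors heavily. When all side lengths and mode dimensions are comparable, the $d$ factors contain only $O(N^{2/d})$ random numbers.

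In this work we prove that stable detection begins at exactly $N+1$ random entries. This holds for every fixed order, for randomly perturbed factors, under the size assumptions (2) and a logarithmic lower bound on the mode dimensions. Stable means that the losses are polynomial in $N$. We do not determine the best exponent.

The proof shows that the linear relation among $N+1$ sampled rows has very few small coefficients, and deduces invertibility by exchanging one entry. This plan follows the distance and no-gaps methods of Rudelson and Vershynin [10], [11]. Their arguments rely on independence that is absent here. We replace it with a volume argument, which turns algebraic independence into a polynomial bound, and with the fact that a small perturbation of the factors barely changes the relation.

Section II defines the model, and Section III gives the main results. Section IV examines the assumptions, Section V treats detection in noise, and Section VI concludes. The lemmas are proved in the appendices.

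***Mathematical Notation:*** We write $[m]=\{1,\dots,m\}$ and identify tensors with vectors. The norm $\|\cdot\|$ is Euclidean (Frobenius), $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. A subscript $\Omega$ keeps the entries or rows indexed by $\Omega$.

## II. Model Definition

Fix $d\ge2$. A signal is a tensor $Y\in\mathbb R^{m_1\times\cdots\times m_d}$. The factors $A_j\in\mathbb R^{m_j\times n_j}$ have rows $a_{j,i}$. Put
$$M=\prod_j m_j,\qquad N=\prod_j n_j,\qquad D=A_1\otimes\cdots\otimes A_d .$$
The KS subspace $\mathcal D$ is the column space of $D$. The row of $D$ at the entry $e=(e_1,\dots,e_d)$ is $v_e=a_{1,e_1}\otimes\cdots\otimes a_{d,e_d}$.

The factors are *smoothed*, meaning that
$$A_j=A_j^0+\rho G_j, \tag{1}$$
where the $A_j^0$ are deterministic and all entries of the $G_j$ are independent standard Gaussians. We call the factors *Gaussian* if every $A_j^0=0$. This is the model used in the experiments of [3]. For a fixed $\kappa\in(0,1/2)$ we assume
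$$n_j\le(1-\kappa)m_j,\qquad M\le N^{1/\kappa},\qquad \|A_j^0\|_\infty\le1,\qquad N^{-1/\kappa}\le\rho\le1. \tag{2}$$
Implied constants depend only on $d$, $\kappa$, and the fixed accuracy parameter $\beta$ or $\epsilon$ of the statement at hand.

Let $Y^\perp$ be the projection of $Y$ onto $\mathcal D^\perp$. The *coherence* of a nonzero tensor $Z$ is $\mu(Z)=M\|Z\|_\infty^2/\|Z\|^2$. Let $q_x(Z)$ be the $\lceil xM\rceil$-th largest modulus of an entry of $Z$, and set $\alpha=\frac12(\kappa/2)^d$. Signals in $\mathcal D$ are spread out in the following sense.

**Lemma 1.** *Assume (1), (2) and $\min_j n_j\ge2\log(2N)$. With probability $1-O(1/N)$, all singular values of $D$ lie between $N^{-O(1)}$ and $N^{O(1)}$, and*
$$q_{2\alpha}(Z)\ge \xi\,\|Z\|/\sqrt M\qquad\text{for all }Z\in\mathcal D. \tag{3}$$
*Here $\xi\ge N^{-O(1)}$. For Gaussian factors, $\xi$ is a positive constant.*

*Proof.* See Appendix B. ∎

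### A. Missing Signals

The observed set $\Omega$ is a uniformly random set of $t$ entries, independent of the factors. We write $\mathbb P_\Omega$ for probability over $\Omega$ with the factors fixed. The signal may depend on the factors, but not on $\Omega$. Its observed residual energy is
$$\mathcal R_\Omega(Y)=\min_{x\in\mathbb R^N}\|Y_\Omega-D_\Omega x\|^2 .$$

A *parity check* for a subspace $\mathcal E$ on a set $\Gamma$ of entries is a unit vector supported on $\Gamma$ and orthogonal to $\mathcal E$. One exists whenever $|\Gamma|>\dim\mathcal E$.

A set $S$ of entries has *slack $\gamma$* if there are real matrices $A_j'\in\mathbb R^{m_j\times n_j'}$, with $n_j'\le(1-\gamma)n_j$, such that the rows of $A_1'\otimes\cdots\otimes A_d'$ indexed by $S$ are linearly independent. Nothing is assumed about their conditioning.

## III. Main Results

**Theorem 1.** *For every $\beta\in(0,1/2)$ there is $C=C(d,\kappa,\beta)$ with the following property. Assume (1), (2) and $\min_j n_j\ge C\log(2N)$. Then, with probability at least $1-C/N$ over the factors, a random set of exactly $N$ entries satisfies*
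$$\mathbb P_\Omega\big[\sigma_{\min}(D_\Omega)\ge N^{-C}\big]\ge1-\beta .$$

*Proof.* We use two lemmas, proved in Appendix C.

**Lemma 2.** *Let $\dim\mathcal E\le t<M$ and $0<\delta\le1$. For every set $\Gamma$ of $t+1$ entries, choose a parity check $\omega^\Gamma$ for $\mathcal E$. Let $\varphi$ be the probability that $|\omega^\Gamma_e|<\delta$, for uniform $\Gamma$ and uniform $e\in\Gamma$. Then, with probability at least $1-\varphi/\alpha$, a random set $\Omega$ of $t$ entries satisfies*
$$q_\alpha(Z)\le\|Z_\Omega\|/\delta\qquad\text{for all }Z\in\mathcal E. \tag{4}$$

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is $C=C(d,\kappa,\epsilon)$ with the following property. Assume (1), (2) and $\min_j n_j\ge C\log(2N)$. With probability at least $1-C/N$ over the factors, the parity checks in Lemma 2 for $\mathcal E=\mathcal D$, $t=N$ and $\delta=N^{-C}$ can be chosen so that $\varphi\le3\epsilon$.*

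Take $\epsilon=\alpha\beta/3$. Combining Lemmas 1–3, with probability at least $1-\beta$ over $\Omega$, every $x$ satisfies
$$\|D_\Omega x\|\ge\delta\, q_\alpha(Dx)\ge\delta\, q_{2\alpha}(Dx)\ge N^{-O(1)}\|x\|. \qquad∎$$

We next bound the residual energy.

**Theorem 2.** *Under the assumptions of Theorem 1, with a possibly larger $C=C(d,\kappa,\beta)$, the factors have the following properties with probability at least $1-C/N$.*

*(a) If $t\le N$, then with probability at least $1-\beta$ over $\Omega$, we have $\mathcal R_\Omega(Y)=0$ for all $Y$.*

*(b) For every $Y$ there is $Y^\circ\in Y+\mathcal D$, not depending on $\Omega$, such that for every $t\ge N+1$,*
$$\mathbb P_\Omega\Big[N^{-C}\|Y^\circ_\Omega\|^2\le\mathcal R_\Omega(Y)\le\|Y^\circ_\Omega\|^2\Big]\ge1-\beta .$$

*(c) If the factors are Gaussian, then for every $Y\notin\mathcal D$ and every $t\ge N+1$,*
$$\mathbb P_\Omega\Big[N^{-C}\|Y^\perp\|^2\le\mathcal R_\Omega(Y)\le\|Y^\perp\|^2\Big]\ge1-\beta-\exp\Big(-\frac{t}{C\mu(Y^\perp)}\Big).$$

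Part (b) makes no assumption on the signal. It says that fitting $N$ unknown coefficients to $N+1$ entries costs only a polynomial factor, compared with observing the deviation $Y^\circ$ directly.

*Proof.* (a) Extend $\Omega$ to a uniform set of $N$ entries. By Theorem 1, with probability at least $1-\beta$ the rows of $D_\Omega$ are independent, and then $D_\Omega$ is onto.

(b) Let $\mathcal E=\mathcal D+\mathbb RY$, and choose any parity check $\omega$ for $\mathcal E$ on each set $\Gamma$ of $N+2$ entries. Take $\Gamma$ uniformly, and take distinct $e,f\in\Gamma$ uniformly. Then $\Gamma'=\Gamma\setminus\{e,f\}$ is a uniform set of $N$ entries, and
$$D_{\Gamma'}^T\omega_{\Gamma'}=-\omega_ev_e-\omega_fv_f .$$
Apply Theorem 1 with failure probability $\beta'=(\alpha\beta)^2/2$. Together with Lemma 1, it gives $1=\|\omega\|\le N^{O(1)}(|\omega_e|+|\omega_f|)$ with probability at least $1-\beta'$. Hence, for a suitable $\delta=N^{-O(1)}$, both coefficients have modulus below $\delta$ with probability at most $\beta'$.

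Let $u$ be the fraction of the coefficients on $\Gamma$ that have modulus below $\delta$. Given $\Gamma$, the probability that both $e$ and $f$ are of this kind is at least $u^2-1/N$. Therefore
$$\varphi^2\le\mathbb E u^2\le\beta'+1/N\le(\alpha\beta)^2 .$$
By Lemma 2, (4) holds for $\mathcal E$ with probability at least $1-\beta$ when $t=N+1$. It holds for larger $t$ by passing to a random subset of $\Omega$. The events required of the factors do not involve $Y$.

Let $Y^\circ$ minimize $q_\alpha$ on $Y+\mathcal D$. A minimizer exists because $q_\alpha$ is continuous and, by (3), tends to infinity on this affine space. Let $\widehat Z\in Y+\mathcal D$ satisfy $\|\widehat Z_\Omega\|^2=\mathcal R_\Omega(Y)=:\mathcal R$. When (4) holds,
$$q_\alpha(Y^\circ)\le q_\alpha(\widehat Z)\le\sqrt{\mathcal R}/\delta .$$
Thus fewer than $2\alpha M$ entries of $Y^\circ-\widehat Z\in\mathcal D$ exceed $2\sqrt{\mathcal R}/\delta$ in modulus. By (3), $\|Y^\circ-\widehat Z\|\le N^{O(1)}\sqrt{\mathcal R}$, so $\|Y^\circ_\Omega\|\le N^{O(1)}\sqrt{\mathcal R}$. The upper bounds in (b) and (c) follow from the definition of $\mathcal R_\Omega$.

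(c) Let $T=\{e:|Y^\circ_e|>\|Y^\perp\|/(2\sqrt M)\}$. We claim that $|T|\ge cM/\mu(Y^\perp)$ for a constant $c>0$. Since coherence is at least one, we may assume $|T|<\alpha M$.

Apply (3) to $Z=Y^\circ-Y^\perp\in\mathcal D$. This gives
$$\xi\sqrt\alpha\,\|Z\|\le\|Z_{T^c}\|\le\tfrac32\|Y^\perp\|,$$
so $\|Y^\circ\|\le C'\|Y^\perp\|$ for a constant $C'$. Splitting the inner product over $T$ and $T^c$,
$$\|Y^\perp\|^2=\langle Y^\circ,Y^\perp\rangle\le C'\|Y^\perp\|\sqrt{|T|}\,\|Y^\perp\|_\infty+\tfrac12\|Y^\perp\|^2 ,$$
which proves the claim. The set $\Omega$ misses $T$ with probability at most $e^{-t|T|/M}$. Otherwise $\|Y^\circ_\Omega\|^2\ge\|Y^\perp\|^2/(4M)$, and (b) applies. ∎

Lemma 3 rests on the next theorem, which holds for any sampling pattern and does not need (2).

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $C_1=C_1(d,\gamma)$ with the following property. Let $S$ be a fixed set with slack $\gamma$. Let the factors follow (1), with $0<\rho\le1$ and $\|A_j^0\|_\infty\le K$, where $K\ge1$. For every $\beta\in(0,1/2)$, with probability at least $1-\beta$,*
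$$\|D_S^T\omega\|\ge\Big(\frac{\rho\beta}{KN}\Big)^{C_1}\|\omega\|\qquad\text{for all }\omega\in\mathbb R^S .$$

*Proof.* We bound the distance from each row to the span of the others, after enlarging that span to remove shared randomness. Enlarged spans are also used in [8]. Here we free only a fraction of the coordinates, and control the enlarged span by a volume bound.

We have $|S|\le N$. By Markov's inequality, with probability at least $1-\beta/3$ all factor rows used by $S$ have norm at most $B=K\sqrt N+N\sqrt{3d/\beta}$. Put $\beta'=\beta/(3N)$.

Let the $A_j'$ witness the slack, and let $k_j=n_j-n_j'\ge\gamma n_j$. Let $u_{j,1},\dots,u_{j,k_j}$ be the last $k_j$ coordinate vectors of $\mathbb R^{n_j}$. Fix $e\in S$ and write
$$a_{j,e_j}=\bar a_j+z_j,$$
where $\bar a_j$ contains the first $n_j'$ coordinates and $z_j$ contains the last $k_j$.

For $f\in S$, form a family $\mathcal F_f$ from $v_f$ as follows. In every mode with $f_j=e_j$, replace $a_{j,e_j}$ by one of $\bar a_j,u_{j,1},\dots,u_{j,k_j}$, in all possible ways. These families do not involve $z=(z_1,\dots,z_d)$, and $v_f\in\operatorname{span}\mathcal F_f$. Let $\mathcal F$ be their disjoint union, and let $\mathcal W$ be the span of all $\mathcal F_f$ with $f\ne e$.

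The family $\mathcal F$ is independent when $A_j=[A_j'\ \ 0]$. To see this, group its members by the set $J$ of modes in which a vector $u_{j,l}$ is used, and by the vectors used there. Different groups occupy disjoint coordinates. Within a group, replace those vectors by the rows $a'_{j,e_j}$, $j\in J$. This linear map produces the witness rows indexed by $\{f\in S:f_J=e_J\}$, which are independent.

Consequently $|\mathcal F|\le N$, and some maximal minor of $\mathcal F$ is a nonzero integer polynomial of degree at most $dN$ in the factor entries. By (6) in Appendix A, with probability at least $1-\beta'$ its modulus is at least $(c\rho\beta'/(dN))^{dN}$. The volume spanned by $\mathcal F$ is at least this large.

The family $\mathcal F_e$ contains the $\prod_jk_j\ge\gamma^dN$ tensors $u=u_{1,l_1}\otimes\cdots\otimes u_{d,l_d}$. Apply Gram–Schmidt with these tensors last. It bounds the volume above by $B^{dN}\prod_u\operatorname{dist}(u,\mathcal W)$. Hence one of them satisfies
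$$\operatorname{dist}(u,\mathcal W)\ge\tau:=\Big(\frac{c\rho\beta'}{dNB}\Big)^{d/\gamma^d}.$$

The existence of such a $u$ does not depend on $z$. Condition on all other variables, and choose a unit vector $x\perp\mathcal W$ with $\langle x,u\rangle\ge\tau$. Then $\langle x,v_e\rangle$ is a polynomial of degree $d$ in $z$, with a top-degree coefficient at least $\tau$. By (6), except with probability $\beta'$,
$$\operatorname{dist}\big(v_e,\operatorname{span}\{v_f:f\in S\setminus\{e\}\}\big)\ge|\langle x,v_e\rangle|\ge\tau(c\rho\beta'/d)^d .$$
Take a union bound over $e$. Finally, $\|D_S^T\omega\|$ is at least $|\omega_e|$ times this distance, and some $e$ has $|\omega_e|\ge\|\omega\|/\sqrt N$. ∎

To apply Theorem 3, we need slack for a subset chosen after $\Omega$ is seen. The next lemma provides it, and is proved in Appendix D.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there are $\gamma>0$ and $C$, depending on $d,\kappa,\epsilon$, with the following property. Assume the first two conditions of (2) and $\min_jn_j\ge C\log(2N)$. With probability $1-O(1/N)$ over a uniform set $\Gamma$ of $N+1$ entries, every $S\subset\Gamma$ with $|S|\le(1-\epsilon)N$ has slack $\gamma$.*

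## IV. Analysis

*The perturbation cannot be dropped.* Let each $A_j^0$ consist of two identity matrices, one above the other, so that the subspace has the least possible coherence. The rows of the Kronecker product are $2^d$ copies of each coordinate vector. With probability tending to one, $N$ random rows include a repeated row. After perturbation, $\sigma_{\min}(D_\Omega)\le\rho N^{O(1)}$ with high probability. Thus Theorem 1 fails if $\rho$ is superpolynomially small, although the factors are then still generic.

*The logarithmic bound on $n_j$ has the right order.* Take $d=2$, $m_j=2n_j$, $t=N$ and $n_1\le\frac15\log_2N$. Each of the $2N/n_1$ columns of the signal is fully observed with probability at least $(1-o(1))N^{-4/5}$. These events are negatively correlated, so with high probability one of them occurs. The corresponding $2n_1$ rows of $D$ span at most $n_1$ dimensions, and $D_\Omega$ is singular.

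*Some polynomial loss is unavoidable in Theorem 2(c).* If $D_\Omega$ has rank $N$, then $\mathcal R_\Omega(Y)$ is the energy of $Y$ in the space $\mathcal D^\perp\cap\mathbb R^\Omega$, which has dimension $t-N$. Its average over unit signals in $\mathcal D^\perp$ is $(t-N)/(M-N)$. Our exponent $C$ is much larger than this average suggests, and it grows as $\beta$ decreases.

## V. Matched Subspace Detection

Consider $\mathcal H_0:Y\in\mathcal D$ against $\mathcal H_1:Y\notin\mathcal D$, for Gaussian factors satisfying the conclusions of Theorems 1 and 2. We observe $\widetilde Y_\Omega$, where $\widetilde Y$ is $Y$ plus independent $\mathcal N(0,\sigma^2)$ noise in each entry. The test is
$$\mathcal R_\Omega(\widetilde Y)\ \underset{\mathcal H_1}{\overset{\mathcal H_0}{\lessgtr}}\ \eta ,$$
with ties assigned to $\mathcal H_0$.

In the noiseless case take $\eta=0$. There are no false alarms, and with $N+1$ entries the detection probability is at least $1-\beta-e^{-N/(C\mu(Y^\perp))}$.

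With noise and $t>N$, the matrix $D_\Omega$ has rank $N$ with probability at least $1-\beta$. For such $\Omega$, the statistic divided by $\sigma^2$ is noncentral $\chi^2$, with $t-N$ degrees of freedom and noncentrality $\mathcal R_\Omega(Y)/\sigma^2$. For $t=N+1$ it is distributed as $(\sqrt{\mathcal R_\Omega(Y)}/\sigma+g)^2$, where $g$ is standard Gaussian. Taking $\eta=2\sigma^2\log(2/\beta)$ gives
$$P_{FA}\le2\beta,\qquad P_D\ge1-3\beta-e^{-N/(C\mu(Y^\perp))}\quad\text{whenever }\|Y^\perp\|^2>4N^C\eta .$$
For signals with $\mu(Y^\perp)=o(N)$, a ratio $\|Y^\perp\|^2/\sigma^2$ of $O(\log N)$ decibels therefore suffices.

For $t\le N$, with probability at least $1-\beta$ every signal agrees on $\Omega$ with a member of $\mathcal D$. A test that has level $a$ for each $\Omega$ then has power at most $a+\beta$, at any noise level.

## VI. Conclusion

For smoothed factors under the stated size assumptions, $N$ random entries give polynomially stable reconstruction and no residual, while $N+1$ entries give a polynomially stable residual. Two questions remain open. One is whether the residual energy for Gaussian factors and incoherent signals is of order $\frac{t-N}{M-N}\|Y^\perp\|^2$ all the way down to $t=N+1$. The other is whether explicit deterministic factors can achieve the same threshold.

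## Appendix A. Concentration Inequalities

**Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,B]$. For $0<x\le1$ and $\bar\mu\ge\mathbb EX$,
$$\mathbb P[X\ge\mathbb EX+x\bar\mu]\le e^{-x^2\bar\mu/(3B)},\qquad \mathbb P[X\le(1-x)\mathbb EX]\le e^{-x^2\mathbb EX/(2B)}. \tag{5}$$

**Carbery–Wright inequality [12].** Let $g$ be a standard Gaussian vector and $P\ne0$ a polynomial of degree at most $k$. Then $\mathbb P[|P(g)|\le x(\mathbb EP(g)^2)^{1/2}]\le C_0kx^{1/k}$, with $C_0$ absolute.

Suppose that a top-degree coefficient of $P$ has modulus at least $\tau$, and that $0<\rho\le1$. The Hermite expansion gives $\mathbb EP(x^0+\rho g)^2\ge\tau^2\rho^{2k}$ for every $x^0$. Hence, for an absolute $c\in(0,1)$,
$$\mathbb P\big[|P(x^0+\rho g)|<\tau(c\rho\beta/k)^k\big]\le\beta. \tag{6}$$

**Zero patterns [13].** A sequence of $s$ polynomials of degree at most $k$ in $u$ variables has at most $\binom{sk+u}{u}\le(sk+1)^u$ patterns of vanishing and nonvanishing.

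**Lemma 5.** *Let $P\neq0$ have degree at most $k$, let $g,g'$ be independent standard Gaussian vectors, and let $s>0$. With probability at least $1-16k^2s$, the numbers $|P(g\cos s+g'\sin s)|$ and $|P(g)|$ are within a factor of two.*

*Proof.* Put $g(\theta)=g\cos\theta+g'\sin\theta$. The law of $(g(\theta),g(\theta+s))$ does not depend on $\theta$, so we may take $\theta$ uniform. With $z=e^{i\theta}$, the function $z^kP(g(\theta))$ is almost surely a nonzero polynomial in $z$ of degree at most $2k$. Except with probability $16k^2s$, the point $z$ is at distance at least $8ks$ from all its roots. Replacing $z$ by $ze^{is}$ then multiplies the modulus of each linear factor by a number in $[1-\frac1{8k},1+\frac1{8k}]$. ∎

## Appendix B. Spread of KS Signals

*Proof of Lemma 1.* Put $K=3$ for Gaussian factors and $K=3+\sqrt N/\rho$ otherwise. Put $\tau=(90K)^{-2/\kappa}$. Consider one factor $A$, of size $m\times n$. The standard Gaussian norm bound gives $\|A\|_{\rm op}\le K\rho\sqrt m$, except with probability $e^{-m/2}$.

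Let $k=\lceil(1-\kappa/2)m\rceil$. For a fixed unit vector $x$ and a fixed set $I$ of $k$ rows, bounding the Gaussian density gives
$$\mathbb P\big[\|A_Ix\|\le2\tau\rho\sqrt m\big]\le\big(2\tau\sqrt{em/k}\big)^k\le(5\tau)^k .$$
Take a union bound over $I$ and over a $(\tau/K)$-net of the sphere. Its total is at most
$$2^m(3K/\tau)^n(5\tau)^k\le(30K)^m\tau^{\kappa m/2}=3^{-m}.$$
Outside these events, $\sigma_{\min}(A_I)\ge\tau\rho\sqrt m$ for all such $I$. Hence, for every matrix $X$ with $n$ rows, at least $\kappa m/2$ rows of $AX$ have norm at least $\tau\rho\|X\|$.

Apply this in each mode in turn. At least $(\kappa/2)^dM=2\alpha M$ entries of $Dx$ have modulus at least $(\tau\rho)^d\|x\|$. Also $\|Dx\|\le(K\rho)^d\sqrt M\|x\|$. The lemma follows with $\xi=(\tau/K)^d$. ∎

## Appendix C. Parity Checks

*Proof of Lemma 2.* Choose $\Omega$, choose $e\notin\Omega$ uniformly, and put $\Gamma=\Omega\cup\{e\}$. Then $\Gamma$ is uniform, and $e$ is uniform in $\Gamma$.

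Suppose that $Z\in\mathcal E$ violates (4). At least $\alpha M$ entries satisfy $|Z_e|>\|Z_\Omega\|/\delta$, and none of them lies in $\Omega$. For each of them, orthogonality gives $|\omega^\Gamma_e||Z_e|\le\|Z_\Omega\|$, so $|\omega_e^\Gamma|<\delta$. Therefore $\varphi\ge\alpha\,\mathbb P[(4)\text{ fails}]$. ∎

*Proof of Lemma 3.* Write $A=(A_1,\dots,A_d)$ and $G=(G_1,\dots,G_d)$. For each set $\Gamma$ of $N+1$ entries, Cramer's rule gives a nonzero vector $\omega(A)$ of polynomials, of degree at most $dN$, with $D_\Gamma^T\omega(A)=0$ identically. Almost surely $\omega(A)\ne0$, and we use its normalization as the parity check. Take $\Gamma$ uniformly and define
$$S=\{e\in\Gamma:|\omega_e(A)|\ge\delta\|\omega(A)\|\}.$$
We show that, jointly over $A$ and $\Gamma$,
$$\mathbb P\big[|S|\le(1-\epsilon)N\big]=O(1/N). \tag{7}$$

The set $S$ depends on $A$, so Theorem 3 cannot be applied to $A$ itself. Let $G'$ be an independent copy of $G$, let $s=N^{-5}$, and put
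$$\widetilde A=A^0+\rho(G\cos s+G'\sin s).$$
This has the same law as $A$. Write $\widetilde D$ for its Kronecker product and $\widetilde\omega=\omega(\widetilde A)$. Each of the following holds except with probability $O(1/N)$.

1. Every $|\widetilde\omega_e|$ is within a factor of two of $|\omega_e(A)|$. This follows from Lemma 5 and a union bound.
2. We have $\|\widetilde D\|_{\rm op}\le N^{C_2}$ and $\|A^0+\rho G\cos s\|_\infty\le N$, by Lemma 1 and Gaussian tails.
3. If $|S|\le(1-\epsilon)N$, then $S$ has slack $\gamma$, by Lemma 4.
4. If $S$ has slack $\gamma$, then $\|\widetilde D_S^Tw\|\ge N^{-C_3}\|w\|$ for all $w$.

For the last statement, condition on $G$ and $\Gamma$. This fixes $S$, while $\widetilde A$ is still smoothed at scale $\rho\sin s$. When the entry bound in statement 2 holds, Theorem 3 applies with $K=N$ and $\beta=1/N$. The constants $C_2$ and $C_3$ do not depend on $\delta$.

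Suppose that all four statements hold and $|S|\le(1-\epsilon)N$. For $\delta\le1/N$ and large $N$ we have $\|\omega_S(A)\|\ge\frac12\|\omega(A)\|$. Hence
$$\tfrac14N^{-C_3}\|\omega(A)\|\le\|\widetilde D_S^T\widetilde\omega_S\|=\|\widetilde D_{\Gamma\setminus S}^T\widetilde\omega_{\Gamma\setminus S}\|\le2\delta\sqrt{N+1}\,N^{C_2}\|\omega(A)\| .$$
This is impossible for $\delta=N^{-C}$ with $C$ large, which proves (7).

By Markov's inequality, with probability $1-O(1/N)$ over $A$, the conditional probability of the event in (7) is at most $\epsilon$. For such $A$,
$$\varphi\le\epsilon+\frac{\epsilon N+1}{N+1}\le3\epsilon. \qquad∎$$

## Appendix D. Slack of Subsets of a Random Pattern

The witnesses for Lemma 4 will be block diagonal in the first $d-1$ modes and Vandermonde in the last. The first lemma handles the last mode. Its proof adapts the differentiation argument of Grauert and Mülich [14]; see also [15].

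**Lemma 6.** *Let $W_1,\dots,W_m$ be subspaces of $V=\mathbb R^\nu$, and let $n\ge2\nu$. Suppose that every subspace $L\subset V$ satisfies*
$$\sum_i\dim(L\cap W_i)\le(n-2\nu)\dim L. \tag{8}$$
*Then $\sum_iW_i\otimes(1,y_i,\dots,y_i^{n-1})$ is a direct sum for almost every $y\in\mathbb R^m$.*

*Proof.* It suffices to prove directness over $\mathbb K=\mathbb R(y_1,\dots,y_m)$. For $s\ge0$, let $\mathcal M_s$ consist of the functions
$$f(z)=\sum_i\frac{w_i}{z-y_i},\qquad w_i\in W_i\otimes\mathbb K,$$
that are $O(z^{-s-1})$ at infinity. This condition means that $\sum_iw_iy_i^a=0$ for $0\le a<s$. Suppose that the sum is not direct, so that $\mathcal M_n\ne0$.

Let $F_s$ be the $\mathbb K(z)$-span of $\mathcal M_s$. The chain $F_n\subset F_{n-2}\subset\dots\subset F_{n-2\nu}$ has $\nu+1$ members, with dimensions in $[1,\nu]$. Thus $F_s=F_{s-2}\neq0$ for some $s\ge n-2\nu+2$.

Write $\partial_i=\partial/\partial y_i$. For $f\in\mathcal M_s$, inspecting the poles, the residues and the expansion at infinity gives
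$$(z-y_i)^2\partial_if\in\mathcal M_{s-2},\qquad \Big(\partial_z+\sum_i\partial_i\Big)f\in\mathcal M_s .$$
So $F_s$ is stable under every partial derivative. Consider its reduced row echelon basis. A derivative of a basis vector lies in $F_s$ and vanishes at all pivots, so it is zero. Hence $F_s=L\otimes\mathbb K(z)$ for a real subspace $L$, of some dimension $\ell\ge1$.

Choose a basis of $F_s$ inside $\mathcal M_s$, and take its determinant in a real basis of $L$. This is a nonzero rational function of order $O(z^{-\ell(s+1)})$ at infinity. Its only poles are at the $y_i$. The residues of the chosen vectors at $y_i$ lie in $(L\cap W_i)\otimes\mathbb K$, so the pole there has order at most $\dim(L\cap W_i)$. Thus $\sum_i\dim(L\cap W_i)\ge\ell(s+1)$, contradicting (8). ∎

We now consider one block. For $j\le r$, take an $h_j\times b$ matrix in which any $b$ rows are independent, where $b\le(1-\kappa)h_j$. Identify each point of $H=[h_1]\times\dots\times[h_r]$ with its Kronecker row in $V=\mathbb R^\nu$, where $\nu=b^r$. Let $\Sigma_\lambda$ contain each point independently with probability $\lambda\nu/|H|$. For a subspace $L\subset V$, define
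$$\operatorname{def}_L(\Sigma)=|\Sigma|-\dim\big((L+\operatorname{span}\Sigma)/L\big).$$
If $\Sigma$ is independent, this equals $\dim(L\cap\operatorname{span}\Sigma)$.

**Lemma 7.** *For every $\epsilon'\in(0,1)$ there is $c=c(r,\kappa,\epsilon')>0$ such that, whenever $\lambda\le1-\kappa/2$ and $\dim L\le(1-\epsilon')\nu$,*
$$\mathbb E\operatorname{def}_L(\Sigma_\lambda)\le(1-c)\lambda\dim L+r|H|e^{-cb}.$$

*Proof.* The function $\operatorname{def}_L$ is supermodular. Its expectation is therefore convex in a common inclusion probability of any set of points. In particular, the expectation cannot decrease if independent thinning of a set is replaced by keeping all or none of it, at the same rate. This comparison is also the key step in [5].

Write $y_L(\lambda)=\mathbb E\operatorname{def}_L(\Sigma_\lambda)$, $\theta=\dim L/\nu$ and $\phi(x)=(1-\kappa)x+\kappa x^2$. We first prove that, for every $L$ and $0<a<a'<1$,
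$$y_L(a^r)\le\frac{a^r\nu\,\phi(\theta)}{(1-a')^{2r}}+r|H|e^{-(a'-a)^2b/3}. \tag{9}$$

We use induction on $r$. For $r=0$ both sides equal $\theta\in\{0,1\}$. For $r\ge1$, write $V=V'\otimes\mathbb R^b$, and let $u_i$ be the rows of the last matrix. By the comparison, we may keep each slice of the last mode with probability $ab/h_r$, and place in each kept slice an independent copy of the order-$(r-1)$ set $\Sigma_{a^{r-1}}$.

Expose the kept slices $i_1,i_2,\dots$ in random order. Their expected number is $ab$. By (5), it exceeds $a'b$ with probability at most $e^{-(a'-a)^2b/3}$, and in that case we use $\operatorname{def}_L\le|H|$.

At a step $s\le a'b$, define for each unused index $i$
$$L_{s,i}=\Big\{w\in V':w\otimes u_i\in L+\sum_{s'<s}V'\otimes u_{i_{s'}}\Big\},\qquad x_i=\frac{\dim L_{s,i}}{\dim V'}.$$
Step $s$ increases $\operatorname{def}_L$ by at most the value of $\operatorname{def}_{L_{s,i_s}}$ on the new slice.

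Put $b'=b-s+1$. Any $b'$ unused rows, together with the used rows, form a basis. Modulo the used slices, the corresponding spaces $L_{s,i}\otimes u_i$ are therefore independent, and they lie in the image of $L$. Hence the mean $\bar x$ of the $b'$ largest $x_i$ satisfies
$$\bar x\le\theta b/b'\le\theta/(1-a').$$

Let $x_*$ be the smallest of these $b'$ values. They lie in $[x_*,1]$, so their variance is at most $(\bar x-x_*)(1-\bar x)$. The mean of $\phi$ over them is thus at most $\phi(\bar x)+\kappa(\bar x-x_*)$. Each remaining value satisfies
$$\phi(x_i)\le\phi(x_*)\le\phi(\bar x)-(1-\kappa)(\bar x-x_*).$$
The $b'$ largest values form at most a fraction $1-\kappa$ of all unused values. Therefore
$$\mathbb E\phi(x_{i_s})\le\phi(\bar x)\le(1-a')^{-2}\phi(\theta),$$
conditionally on the earlier indices. Applying the induction hypothesis at each step and summing proves (9).

Now let $\ell=\dim L$ and $\theta\le1-\epsilon'$, so that $\nu\phi(\theta)\le(1-\kappa\epsilon')\ell$. In the next two bounds we omit errors of the form $r|H|e^{-cb}$. Taking $a$ small and $a'=2a$ in (9) gives a constant $\lambda_0\in(0,1/2)$ with
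$$y_L(\lambda_0)\le(1-\kappa\epsilon'/2)\lambda_0\ell .$$
For any fixed $\lambda_1<1$, apply (9) to the zero subspace and use $\operatorname{def}_L\le\operatorname{def}_0+\ell$. This gives $y_L(\lambda_1)\le\ell$.

By convexity, $y_L$ is bounded, up to the same error, by $\ell$ times the piecewise linear function through
$$(0,0),\qquad\big(\lambda_0,(1-\kappa\epsilon'/2)\lambda_0\big),\qquad(\lambda_1,1).$$
If $\lambda_1$ is close enough to one, this function is at most $(1-c)\lambda$ on $[0,1-\kappa/2]$, for some $c>0$. ∎

*Proof of Lemma 4.* Order the modes so that $n_d\ge N^{1/d}$, and put $r=d-1$. Let $c\in(0,1)$ come from Lemma 7 with $\epsilon'=\epsilon/4$. Choose $\gamma$ small in terms of $c,\epsilon,\kappa,d$. Then put $b=\lceil K\log N\rceil$ with $K$ large, and $\nu=b^r$. Finally take $C$ so large that $b\le\gamma n_j$ and $N$ is large. Constants in $O(\gamma)$ depend only on $d$.

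Let $\Gamma^*$ contain each entry independently with probability $p=(1+\gamma)N/M$. It has more than $N$ elements except with exponentially small probability, and it then contains a uniform set of $N+1$ entries. So it suffices to prove the assertion for $\Gamma^*$, on the event $|\Gamma^*|>N$.

*Step 1: random blocks.* For $j\le r$, assign each index in $[m_j]$ independently and uniformly to one of $g_j=\lfloor(1-\gamma)n_j/b\rfloor$ groups. By (5), with probability $1-O(1/N)$ each group $I$ has size $(1\pm\gamma)m_j/g_j$, and hence
$$b\,m_j/n_j\le|I|\le(1+O(\gamma))\,b\,m_j/n_j .$$
Let $A_j'$ be block diagonal, with an $|I|\times b$ Vandermonde block on distinct nodes for each group $I$. It has at most $(1-\gamma)n_j$ columns.

A *block* is a product $H=I_1\times\dots\times I_r$ of groups. Rows from different blocks occupy disjoint coordinates. For a fixed block, the sets
$$\Sigma^i=\{h\in H:(h,i)\in\Gamma^*\},\qquad i\in[m_d],$$
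are independent copies of $\Sigma_\lambda$, where $\lambda=p|H|/\nu\le(1+O(\gamma))n_d/m_d\le1-\kappa/2$.

*Step 2: properties of $\Gamma^*$.* Put $N_j=N/(g_1\cdots g_j)$, with $N_0=N$. With probability $1-O(1/N)$, the following hold for all blocks.

(i) Every $\Sigma^i$ is independent in $V$.

(ii) Every $L$ with $\dim L\le(1-\epsilon/4)\nu$ satisfies
$$\sum_i\dim(L\cap\operatorname{span}\Sigma^i)\le(1-c/2)\,n_d\dim L .$$

(iii) The set $H\times[m_d]$ contains at most $(1+O(\gamma))\nu n_d$ points of $\Gamma^*$.

(iv) For $j\le r$ and $i\in[m_j]$, at most $2N_{j-1}/n_j$ points $e\in\Gamma^*$ have $e_1\in I_1,\dots,e_{j-1}\in I_{j-1}$ and $e_j=i$.

Property (i) follows from Lemma 7 with $L=0$ and a union bound, since $M\le N^{1/\kappa}$ and $K$ is large. Properties (iii) and (iv) follow from (5), since both upper bounds are at least $n_d$.

For (ii), fix $L\ne0$. By Lemma 7, the sum $\sum_i\min\{\operatorname{def}_L(\Sigma^i),\nu\}$ has mean at most $(1-3c/4)n_d\dim L$. By (5), it exceeds the bound in (ii) with probability at most $e^{-c^2n_d/(48\nu)}$. Under (i), it equals the sum in (ii).

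To treat all $L$ at once, write $L=\ker Q$ with $Q\in\mathbb R^{\nu\times\nu}$. The function $\operatorname{def}_L$ is determined by which sets of at most $\nu$ points remain independent after applying $Q$. This is a zero pattern of at most $M^\nu$ Gram determinants, each of degree at most $2\nu$ in $Q$. There are therefore only $\exp(O(\nu^3\log N))$ such functions. The union bound succeeds because $\nu=O(\log^rN)$ and $n_d\ge N^{1/d}$.

*Step 3: the removed points reach every block.* Suppose that $\Gamma^*$ contains a set $S$ with $|S|\le(1-\epsilon)N$ that does not have slack $\gamma$. Choose one as a function of $\Gamma^*$ alone, so that it is independent of the groups. Put $T=\Gamma^*\setminus S$, so $|T|\ge\epsilon N$.

Reveal the groups one mode at a time. Suppose that at least $(1-\gamma)^{j-1}\epsilon N_{j-1}$ points of $T$ lie over $I_1\times\dots\times I_{j-1}$, and that (iv) holds for this $j$. Both conditions involve only the earlier modes. The number of these points lying over a given group $I_j$ is a sum of independent variables in $[0,2N_{j-1}/n_j]$, with mean at least $(1-\gamma)^{j-1}\epsilon N_j$. By (5), it is at least $(1-\gamma)^j\epsilon N_j$, except with probability $e^{-\gamma^2\epsilon b/8}$.

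Take a union bound, and note that $N_r\ge\nu n_d$. Except with probability $O(1/N)$, every block then carries at least $(1-\gamma)^r\epsilon\nu n_d$ points of $T$. With (iii), this gives
$$|S\cap(H\times[m_d])|\le(1-\epsilon/2)\nu n_d\qquad\text{for every block }H. \tag{10}$$

*Step 4: the last mode.* In each block, put $W_i=\operatorname{span}\{h\in H:(h,i)\in S\}$. If $\dim L\le(1-\epsilon/4)\nu$, then (ii) bounds $\sum_i\dim(L\cap W_i)$. For larger $L$, (10) bounds it by $(1-\epsilon/4)n_d\dim L$. In both cases (8) holds with $n=\lfloor(1-\gamma)n_d\rfloor$.

By Lemma 6 and (i), almost every $m_d\times n$ Vandermonde matrix $A_d'$ makes the rows of $S$ independent in every block. So $S$ has slack $\gamma$, contrary to its choice. A counterexample can therefore exist only on the exceptional events above, whose total probability is $O(1/N)$. ∎
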